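# Spectral and nuclear norms of 4-tensors beyond the birthday bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\beta>\log 3/\log 16=0.396\ldots$ we give a randomized reduction from 3SAT with $m$ clauses to approximating, within a constant factor $1+\varepsilon(\beta)$, the spectral norm or the nuclear norm of a symmetric 4-tensor of dimension at most $\exp(m^\beta)$. It is valid over $\mathbb R$ and over $\mathbb C$. Earlier constant-gap reductions have dimension $\exp(\tilde O(\sqrt m))$. If 3SAT has no randomized algorithm running in time $\exp(m^\gamma)$ for any $\gamma<1$, then neither norm can be approximated within some constant factor in time $\exp((\log n)^{2.52})$, and in particular not in time $n^{O(\log n)}$.

## 1. Introduction

Let $\mathbb F=\mathbb R$ or $\mathbb C$. The spectral and nuclear norms of a 4-tensor $A$ on $\mathbb F^n$ are the dual pair

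$$\|A\|_{\sigma,\mathbb F}=\max_{\|x_i\|=1}|A(x_1,x_2,x_3,x_4)|,\qquad \|A\|_{*,\mathbb F}=\min\Big\{\sum_s\prod_{i=1}^4\|x_{i,s}\| : A=\sum_s x_{1,s}\otimes\cdots\otimes x_{4,s}\Big\}.$$

Friedland and Lim [9], extending work of Hillar and Lim [11], proved that both are NP-hard to approximate over either field, even for bisymmetric or bihermitian tensors. Their relative error is inverse polynomial in $n$.

For constant relative error, the best worst-case running time bound we know in the literature is that of Harrow and Montanaro [10] for the spectral norm; see also [4]. It rests on a protocol of Aaronson et al. [1] and turns a formula with $m$ clauses into a tensor of dimension $\exp(\tilde O(\sqrt m))$. The square root comes from the birthday paradox, as in [2]. A reduction of this size cannot exclude an algorithm with running time $n^{O(\log n)}$. Lower bounds from average-case assumptions appear in [17]. With additive error measured against the Hilbert–Schmidt norm, there are efficient algorithms for the related separability problem [15].

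We go below the square root, for both norms. Our results concern real symmetric 4-tensors, which are in particular bisymmetric and bihermitian. They hold whether the norms are taken over $\mathbb R$ or over $\mathbb C$.

(i) For each $\beta>\log3/\log16$ there are $\varepsilon>0$ and a randomized reduction from 3SAT to $(1+\varepsilon)$-approximation of either norm, with $n\le\exp(m^\beta)$ (Theorem 7.1). This statement is unconditional.

(ii) Under hypothesis (H) below, for each $\alpha<\log16/\log3=2.523\ldots$ there is $\varepsilon>0$ such that neither norm can be approximated within $1+\varepsilon$ in time $\exp(O((\log n)^\alpha))$ (Corollary 8.1).

> **(H)** For no $\gamma<1$ can a bounded-error randomized algorithm decide 3SAT with $m$ clauses in time $\exp(O(m^\gamma))$.

The exponential time hypothesis is reported to have been refuted; see [7], which discusses weaker replacements. We do not use it. Our results do not give NP-hardness for a constant factor, do not cover order three, and do not concern nonnegative or positive semidefinite tensors.

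The proof applies the birthday paradox recursively to a $2\times2$ array, in which every row meets every column. Each level multiplies the number of encoded bits by $4$ and doubles $\log n$. This alone would reproduce the square root. The new step is a random projection after each level, which lowers the factor $2$ to nearly $\sqrt3$.

Several ingredients are borrowed. That random tensors have a much smaller spectral norm than their flattenings was exploited in [6], and our estimates rest on [13, 14]. We use a rank-one test as in [10], samplers as in [19], and the "computation in the head" method of Ishai et al. [12]. A test for proximity to the hypercube also underlies the hardness result of Bhattiprolu [5] for subspace distortion.

**1.1. Outline.** Sections 2 and 3 show that certain 4-tensors can be compressed. Section 4 iterates this along a tree, and Section 5 derives a quartic test for proximity to the hypercube. Section 6 prepares the constraint system. Sections 7 and 8 prove (i) and (ii).

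## 2. Partition norms

Until Section 7, all spaces are real and Euclidean. We view a 4-tensor $T$ as a 4-linear form and write $T(x)=T(x,x,x,x)$. Banach's theorem [3] states that $\|T\|_{\sigma,\mathbb F}=\max_{\|x\|=1}|T(x)|$ for symmetric $T$. An unlabeled norm is the Hilbert–Schmidt norm.

For a partition $P$ of $\{1,2,3,4\}$, let $\|T\|_P$ be the spectral norm of the tensor obtained by merging the modes within each block. The finest partition gives $\|T\|_\sigma$. The partitions $12|34$, $13|24$, $14|23$ are called *matchings*. For a matching $\nu=ij|kl$, let $I_\nu$ be the tensor $\langle u_i,u_j\rangle\langle u_k,u_l\rangle$.

If $T$ is a tensor on $Z\otimes Y$ and $z\in Z$ is a unit vector, put $T_z(y_1,\dots,y_4)=T(z\otimes y_1,\dots,z\otimes y_4)$. Then $\|T_z\|_P\le\|T\|_P$ for all $P$.

**Lemma 2.1.** *Let $T$ be a tensor on $V$, and take $I_\nu$ on $U$. The tensor $T\otimes I_\nu$ on $V\otimes U$ satisfies $\|T\otimes I_\nu\|_P^2\le(\dim U)^s\|T\|_P^2$, where $s$ is the number of pairs of $\nu$ that lie inside a block of $P$.*

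*Proof.* Attach one pair at a time. If the pair lies inside a block, the argument for that block is contracted with an identity matrix, of norm $\sqrt{\dim U}$. Otherwise, slice the two arguments $X,X'$ along a basis of $U$ and use $\sum_e\|X_e\|\|X'_e\|\le\|X\|\|X'\|$. ∎

Put $\theta=\sqrt3$. For a matching $\mu$, define exponents $e_\mu(P)$ as follows.

| $P$ | $e_\mu(P)$ |
|---|---|
| four singletons | $0$ |
| a pair of $\mu$ and two singletons | $\theta-1$ |
| another pair and two singletons | $1$ |
| $\mu$ | $2\theta-2$ |
| another matching | $2$ |
| a triple and a singleton | $\theta$ |
| one block | $\theta+1$ |

**Definition 2.2.** A tensor $T$ is *$(n,\mu)$-thin* if $\|T\|_\sigma\le2$ and $\|T\|_P^2\le n^{e_\mu(P)}$ for every $P$ other than the finest partition.

**Lemma 2.3.** *If $T$ is $(n,\nu)$-thin, $\dim U\le n$ and $\mu\ne\nu$, then $T\otimes I_\nu$ is $(n^\theta,\mu)$-thin.*

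*Proof.* Apply Lemma 2.1 and compare exponents of $n$. A pair of $\nu$ gets exponent $\theta$, and $\nu$ itself gets $2\theta$. Both are allowed because $\nu\ne\mu$. Any other pair gets $1\le\theta(\theta-1)$, and any other matching gets $2\le\theta(2\theta-2)$. A triple gets $\theta+1\le\theta^2$. The single block gets $\theta+3=\theta(\theta+1)$. ∎

## 3. Random compression

Let $\Phi$ be an $N\times d$ matrix with independent $\mathcal N(0,1/N)$ entries. If mode $l$ of a tensor $S$ lives on $Z\otimes\mathbb R^d$, let $\Phi^{(l)}S$ be the result of applying $\mathrm{id}_Z\otimes\Phi$ to that mode. For $p\geq 2$, set

$$m_P(S)=\max_{Q}p^{(|Q|-|P|)/2}\|S\|_Q,$$

where $Q$ runs over $P$ and its coarsenings. We use three published estimates.

* **Latała [14, Theorem 2].** Contract one block of $P$ with a standard Gaussian vector. The expected spectral norm of the result, with respect to the remaining blocks, is at most $C\sqrt p\,m_P(S)$.
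* **Krahmer–Mendelson–Rauhut [13, Theorem 3.1].** Let $\mathcal A$ be a set of matrices with Hilbert–Schmidt norms at most $a$ and operator norms at most $u$. Let $\gamma$ be its $\gamma_2$-functional in the operator norm, and let $\xi$ be standard Gaussian. Then
$$\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\|A\|^2\big|\le C\big(\gamma(\gamma+a)+au\big)+t$$
except with probability $2\exp(-c\min\{t^2/(u^2(\gamma+a)^2),\,t/u^2\})$. By the majorizing measure theorem, $\gamma$ is at most a constant times the Gaussian width of any set that parametrizes $\mathcal A$ in a 1-Lipschitz way.
* **Tropp [18].** For $d_1\times d_2$ matrices $M_i$, we have $\Pr(\|\sum g_iM_i\|_\sigma\ge t)\le(d_1+d_2)e^{-t^2/2v}$, where $v=\max(\|\sum M_iM_i^T\|_\sigma,\|\sum M_i^TM_i\|_\sigma)$.

**Lemma 3.1.** *Except with probability $2e^{-p}$,*

$$\|\Phi^{(l)}S\|_P\le\|S\|_P+C\sqrt{p/N}\,m_P(S).$$

*Proof.* Contract the blocks not containing $l$ with vectors of norm at most one. This gives a set $\mathcal M$ of matrices with $d$ rows such that

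$$a:=\sup_{\mathcal M}\|M\|=\|S\|_P,\qquad \sup_{\mathcal M}\|\Phi M\|=\|\Phi^{(l)}S\|_P.$$

By Latała's theorem, $\mathcal M$ has Gaussian width at most $C\sqrt p\,m_P(S)$. (This is trivial if $|P|=1$.) Apply the second estimate to the matrices $N^{-1/2}\,\mathrm{id}_N\otimes M^T$. With $h=\sqrt{p/N}\,m_P(S)$, we have $\gamma\le Ch$ and may take $u=h/\sqrt p$. Choosing $t=C'h(a+h)$ gives $\sup\|\Phi M\|^2\le a^2+C''h(a+h)$. ∎

Fix a small $\eta>0$. Take four independent copies $\Phi_1,\dots,\Phi_4$ of $\Phi$, and put

$$\Psi X=\tfrac12(\Phi_1X,\dots,\Phi_4X)\in\mathbb R^{4N}.$$

Write $x\in Z\otimes\mathbb R^{4N}$ as $(x^1,\dots,x^4)$. For a tensor $T$ on $Z\otimes\mathbb R^d$, define

$$\tilde T(x_1,\dots,x_4)=\tfrac23\sum_{\pi\in S_4}T^\pi\big(x_1^{\pi(1)},\dots,x_4^{\pi(4)}\big),\qquad T^\pi=\Phi_{\pi(4)}^{(4)}\cdots\Phi_{\pi(1)}^{(1)}T.$$

**Lemma 3.2.** *Let $p$ be large and let $T$ be $(p,\mu)$-thin, with $d\le p^2$ and $\dim Z\le p^\eta$. Put $N=\lceil p^{1+\eta}\rceil$ and $\delta=p^{-\eta/3}$. Fix at most $e^{\sqrt p}$ tuples $(z,X_1,\dots,X_4)$ of unit vectors. With probability $1-O(1/p)$:*

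(a) *$\|\tilde T\|_P^2\le(\log p)^5p^{e_\mu(P)}$ for all $P$;*

(b) *$\|\tilde T\|_\sigma\le\|T\|_\sigma+\delta$, and $\|\tilde T_z\|_\sigma\le\|T_z\|_\sigma+\delta$ for every unit $z\in Z$;*

(c) *for each fixed tuple, $|\|\Psi X_i\|-1|\le\delta$ and $|\tilde T_z(\Psi X_1,\dots,\Psi X_4)-T_z(X_1,\dots,X_4)|\le\delta$.*

*Proof.* Fix $\pi$ and compress the modes in turn. Suppose the current tensor $S$ satisfies $\|S\|_P^2\le Kp^{e_\mu(P)}$ for all $P$. Initially $K=4$.

The values of $e_\mu(P)+|P|$ down the table are

$$4,\quad\theta+2,\quad4,\quad2\theta,\quad4,\quad\theta+2,\quad\theta+2.$$

So this quantity does not increase when a partition $P\neq\mu$ is coarsened. For such $P$ we get $m_P(S)^2\le Kp^{e_\mu(P)}$, and Lemma 3.1 preserves the bound up to a constant.

For $P=\mu$, let $l'$ be the partner of $l$ in $\mu$. The flattening of $\Phi^{(l)}S$ is $N^{-1/2}\sum_{i,j}g_{ij}\,e_i\otimes M_j$, where the rows of $M_j$ are indexed by $Z$ and mode $l'$. We have

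$$\Big\|\sum_j M_j^TM_j\Big\|_\sigma=\|S\|_\mu^2,\qquad \Big\|\sum_j M_jM_j^T\Big\|_\sigma\le(\dim Z)\,\|S\|_R^2,$$

where $R$ separates $l'$ from the other three modes. Since $\dim Z/N\le1/p$, Tropp's parameter is at most $K\max(p^{2\theta-2},p^{\theta-1})=Kp^{2\theta-2}$. Thus, with probability $1-O(1/p)$, each step multiplies $K$ by $O(\log p)$. This proves (a).

For the finest partition, Lemma 3.1 shows that each step adds only $O(\sqrt{Kp/N})=o(\delta)$ to the spectral norm. The same holds for $S_z$, which inherits all the bounds on $S$. Take a union bound over a $(\delta/100)$-net of the unit sphere of $Z$, which has $e^{o(p)}$ points. The map $z\mapsto\|S_z\|_\sigma$ is $4\|S\|_\sigma$-Lipschitz, so the inequalities in (b) hold for each $T^\pi$.

Next,

$$|\tilde T(x_1,\dots,x_4)|\le\tfrac23\max_\pi\|T^\pi\|_\sigma\cdot\operatorname{per}\big(\|x_i^j\|\big)_{i,j}.$$

The permanent is a symmetric form in its rows, with polynomial $24t_1t_2t_3t_4$. By Banach's theorem its spectral norm is $3/2$. The same argument applies to $\tilde T_z$, and (b) follows.

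For (c), note that $\tilde T_z(\Psi X_1,\dots,\Psi X_4)$ is the average over $\pi$ of $T_z^\pi(\Phi_{\pi(1)}X_1,\dots,\Phi_{\pi(4)}X_4)$. Compressing mode $l$ replaces an inner product $\langle X_l,v\rangle$ by $\langle\Phi X_l,\Phi v\rangle$, where $v$ is independent of $\Phi$ and $\|v\|=O(1)$. By $\chi^2$ concentration and polarization, the change is $O(\sqrt{p/N})$ except with probability $O(e^{-p})$. The same concentration bound controls $\|\Psi X_i\|$. A union bound finishes the proof. ∎

## 4. Averaging along a tree

Let $\Lambda$ consist of the two rows and the two columns of a $2\times2$ array. We write $rc$ for the cell common to row $r$ and column $c$. For nonnegative unit vectors $a_1,\dots,a_4\in\mathbb R^\Lambda$, put

$$f_{SS'}=a_1(S)a_2(S')+a_1(S')a_2(S),\qquad g_{SS'}=a_3(S)a_4(S')+a_3(S')a_4(S),$$

$$\Pi=\tfrac23\sum_{\{S,S'\},\ S\ne S'}f_{SS'}g_{SS'}.$$

Let $\mathrm{KL}(\pi)$ denote the relative entropy of a distribution $\pi$ with respect to the uniform one.

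**Lemma 4.1.** *We have $\Pi\le1$. There is a probability vector $\pi$ on the four cells with $\pi_{rc}\ge f_{rc}g_{rc}$ such that, for every $\tau>0$,*

$$\mathrm{KL}(\pi)\le\tau+C_\tau(1-\Pi).$$

*The constant $C_\tau$ depends only on $\tau$.*

*Proof.* Put $t_S=a_1(S)a_2(S)$ and $t=\sum t_S\le 1$. Then

$$\sum f_{SS'}^2=1+t^2-2\sum t_S^2\le1+t^2/2\le3/2,$$

with equality only if $a_1=a_2=(\frac12,\frac12,\frac12,\frac12)$. The same holds for $g$. So $\Pi\le1$, and equality forces all four vectors to be flat.

Split each $a_i$ into its row part $a_i^R$ and its column part $a_i^C$. The matrix $(f_{rc})$ has norm at most $\|a_1^R\|\|a_2^C\|+\|a_1^C\|\|a_2^R\|\le1$, and so does $(g_{rc})$. Hence $\omega=\sum f_{rc}g_{rc}\le1$. Take $\pi_{rc}=f_{rc}g_{rc}+(1-\omega)/4$. This is continuous in the $a_i$ and uniform when $\Pi=1$. Compactness gives $C_\tau$. ∎

Set $\rho=\theta(1+3\eta)$.

**Proposition 4.2.** *Let $k\to\infty$, with $b\ge2$ and $4^b\le k^2$. Let $T_\ell$, for $\ell\in\{1,\dots,4\}^b$, be tensors on $Z\otimes Y_0$ of spectral norm at most $1+o(1)$. Fix at most $2^k$ families $(z,(y_\ell)_\ell)$ of unit vectors with $(T_\ell)_z(y_\ell)\ge1-o(1)$, uniformly.*

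*There is a random tensor $T$ on $Z\otimes Y$, where*

$$\log\dim Y=O\big(\rho^b\log(k\dim Z\dim Y_0)\big),$$

*such that with probability $1-o(1)$:*

(a) *$\|T\|_\sigma\le1+o(1)$;*

(b) *each fixed family yields a unit vector $y\in Y$ with $T_z(y)\ge1-o(1)$, uniformly;*

(c) *if $z$ is any unit vector with $\|T_z\|_\sigma\ge1-o(1)$, then some distribution $\pi$ on the indices $\ell$ has $\mathrm{KL}(\pi)=o(b)$ and $\mathbb E_\pi u_\ell=o(1)$, where $u_\ell=\max(0,1-\|(T_\ell)_z\|_\sigma)$.*

*Proof.* View the indices $\ell$ as the leaves of a 4-ary tree. The children of each node form a $2\times2$ array. Put $n_0=(k\dim Z\dim Y_0)^{10/\eta}$ and $n_{j+1}=n_j^\rho$.

To each node of height $j$ we attach three tensors $T^\mu$ on $Z\otimes Y_j$, one for each matching, such that $T^\mu$ is $(n_j,\mu)$-thin and $\dim(Z\otimes Y_j)\le n_j$. At a leaf, all three equal $T_\ell$. They are thin because $\|T_\ell\|_P^2\le\|T_\ell\|^2\le4(\dim Z\dim Y_0)^4$.

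*Construction.* Suppose the children of a node carry tensors $T_{rc}^\nu$. Put $p=n_j^\theta$ and $N=\lceil p^{1+\eta}\rceil$. Draw a fresh map $\Psi:Y_j\otimes Y_j\to\mathbb R^{4N}$, and let $Y_{j+1}=\mathbb R^\Lambda\otimes\mathbb R^{4N}$. A vector of $Z\otimes Y_{j+1}$ has one block for each $S\in\Lambda$. Before compression, the two factors $Y_j$ in block $S$ stand for the two cells of $S$.

Let $\nu$ be a matching, and let $(S,S')$ be $(r,c)$ or $(c,r)$. Assign $S$ to both modes in the first pair of $\nu$, and $S'$ to both modes in the second. On $Z\otimes Y_j\otimes Y_j$, consider the tensor that applies $T_{rc}^\nu$ to $Z$ and the factor of the cell $rc$, and applies $I_\nu$ to the other factor. Up to the order of factors it is $T^\nu_{rc}\otimes I_\nu$. By Lemma 2.3 it is $(p,\mu)$-thin for both $\mu\ne\nu$.

Compress this tensor by Lemma 3.2, and evaluate each mode on its assigned block. Let $M_\nu$ be the sum of the resulting tensors over the eight choices of $(S,S')$. Similarly, let $W_\nu$ be $2/3$ times the sum, over the twelve ordered pairs $S\ne S'$, of the tensor $I_\nu$ on $Z\otimes\mathbb R^{4N}$ evaluated on the assigned blocks. With $\lambda=1-1/b$, define

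$$T^\mu=\sum_{\nu\ne\mu}\big(\lambda M_\nu+b^{-1}W_\nu\big).$$

We have $n_{j+1}=p^{1+3\eta}$ and $\dim(Z\otimes Y_{j+1})=O(p^{1+2\eta})$. Hence Lemma 3.2(a) for $M_\nu$, and Lemma 2.1 for $W_\nu$, give the partition bounds required of $T^\mu$. Here we again use $\nu\ne\mu$. The spectral bound is checked next. There are $O(k^2)$ nodes, so all applications of Lemma 3.2 succeed with probability $1-o(1)$. Their errors are at most $\delta:=k^{-3}$.

*Upper bounds.* Relabel the modes so that $\mu=12|34$. Let $a_i(S)$ be the norm of block $S$ of a unit vector $x_i$. Expanding $f_{SS'}g_{SS'}$ gives exactly the four products that arise from the two matchings $\nu\neq\mu$ and the two orders of $S,S'$. Therefore

$$|T^\mu(x_1,\dots,x_4)|\le\lambda\sum_{rc}\pi_{rc}\big(\max_\nu\|T^\nu_{rc}\|_\sigma+\delta\big)+b^{-1}\Pi,\tag{1}$$

with $\pi$ as in Lemma 4.1. The same inequality holds with every tensor restricted to $z$.

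If the leaves have norm at most $1+\varepsilon_0$, then (1) gives $\|T^\mu\|_\sigma\le1+\varepsilon_0+j\delta$ at height $j$. This completes the induction on thinness. Taking $T$ to be any of the three root tensors, it also proves (a).

For (c), we claim that at height $j$ there are a distribution $\pi$ on the leaves below the node and a number $\Delta\ge0$ such that

$$\|T^\mu_z\|_\sigma\le1+\varepsilon_0+j\delta-\lambda^j\big(\mathbb E_\pi u_\ell+\Delta/b\big),\qquad \mathrm{KL}(\pi)\le j\tau+C_\tau\Delta\quad\text{for all }\tau>0.\tag{2}$$

At a leaf take $\Delta=0$. At a parent, apply (1) to maximizing vectors. Mix the children's distributions with weights $\pi_{rc}$, and put $\Delta=1-\Pi+\sum\pi_{rc}\Delta_{rc}$. The first inequality follows by substitution. The second follows from the chain rule and Lemma 4.1.

At the root, $\lambda^b\ge1/4$. So $\|T_z\|_\sigma\ge1-o(1)$ forces $\mathbb E_\pi u_\ell=o(1)$ and $\Delta=o(b)$. Since $\tau$ is arbitrary, (c) follows.

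*The vectors in (b).* Given vectors $y_{rc}$ at the children, let $X_S$ be the tensor product of the two vectors in $S$. Let $y$ be the normalization of $\frac12(\Psi X_S)_{S\in\Lambda}$. By Lemma 3.2(c), up to $O(\delta)$, the value of $\sum_{\nu\ne\mu}M_\nu$ at $z\otimes y$ is an average of the children's values, and that of $\sum_{\nu\ne\mu}W_\nu$ is $1$. The total loss is $O(b\delta)=o(1)$. ∎

## 5. Hypercube and spectral norm

Let $\mathcal C_k=\{\pm k^{-1/2}\}^k$. In this section limits are taken as an integer parameter $B\to\infty$. They are uniform over the successful outcomes of the random choices.

**Definition 5.1.** A *cube test of length $k$* consists of a space $Y$, a tensor $T$ on $Y$, a bilinear map $\Gamma:Y\times Y\to\mathbb R^k$ of norm at most one, and unit vectors $y_w\in Y$ for $w\in\mathcal C_k$. Writing $\Gamma(y)=\Gamma(y,y)$, we require:

1. $\|T\|_\sigma\le1+o(1)$;
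2. $\Gamma(y_w)=w$ and $T(y_w)=1-o(1)$, uniformly in $w$;
3. unit vectors $y$ with $T(y)=1-o(1)$ satisfy $\operatorname{dist}(\Gamma(y),\mathcal C_k)=o(1)$.

**Theorem 5.2.** *For every $\beta>\log3/\log16$ there is an integer $J$ such that a cube test of length $k=B^J$, with $\dim Y\le\exp(k^\beta)$, can be constructed with probability $1-o(1)$. The construction, and the computation of any one $y_w$, take time $\exp(O(k^\beta))$.*

*Proof.* For length one, take $Y=\mathbb R^2$, let $\Gamma$ be the form $\operatorname{diag}(1,-1)$, and put $T=\Gamma(y_1,y_2)\Gamma(y_3,y_4)$. We now pass from a test $(Y,T,\Gamma)$ of length $k$ to one of length $Bk$. This is done $J$ times.

*A register for the blocks.* Let $Z=(\mathbb R^{1+k})^{\otimes B}$. For $a\le B$, define $\gamma_a:Z\times Z\to\mathbb R^k$ by letting $\langle\phi,\gamma_a(\cdot,\cdot)\rangle$ be the matrix $\begin{pmatrix}0&\phi^T\\ \phi&0\end{pmatrix}$ acting on factor $a$. This bilinear map has norm one.

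Write $w\in\mathcal C_{Bk}$ as $B^{-1/2}(w_1,\dots,w_B)$, and put $z_w=\bigotimes_a(1,w_a)/\sqrt2$. Then $\gamma_a(z_w)=w_a$.

Extend $\gamma_a$ and $\Gamma$ to $Z\otimes Y$ by tensoring with the inner product of the other factor. Their norms remain at most one. Let $U_a$ be the symmetrization of

$$\tfrac13\big(I_{12|34}+I_{12|34}^Z\otimes T+\langle\gamma_a(x_1,x_2),\Gamma(x_3,x_4)\rangle\big),$$

where the superscript indicates the space. Then $\|U_a\|_\sigma\le1+o(1)$, and for unit vectors $z,y$,

$$(U_a)_z(y)=\tfrac13\big(1+T(y)+\langle\gamma_a(z),\Gamma(y)\rangle\big)\ge-\tfrac13-o(1).$$

By Banach's theorem and property 3,

$$\|(U_a)_z\|_\sigma=1-o(1)\quad\Longrightarrow\quad\operatorname{dist}(\gamma_a(z),\mathcal C_k)=o(1).\tag{3}$$

*The leaves.* Put $b=\lceil(1+\eta)\log_4B\rceil$ and $D=\lceil\log^2B\rceil$. For each leaf $\ell$ and each $i\le D$, choose $a(\ell,i)\in\{1,\dots,B\}$ uniformly and independently.

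Call $\ell$ *exceptional* for a set $E\subseteq\{1,\dots,B\}$ if the proportion of $i$ with $a(\ell,i)\in E$ is below $|E|/B-(\log B)^{-1/4}$. By Hoeffding's inequality, the probability that some $E$ has $B$ or more exceptional leaves is at most

$$2^B\,4^{bB}\exp(-2B\log^{3/2}B)=o(1).$$

Assume that this does not happen.

Let $Y_0=Y^{\otimes D}$. Let $T_\ell$ be the average over $i$ of the tensor that applies $U_{a(\ell,i)}$ to $Z$ and factor $i$, and applies $I_{12|34}$ to the other factors. By Lemma 2.1, $\|T_\ell\|_\sigma\le1+o(1)$ and

$$\|(T_\ell)_z\|_\sigma\le\frac1D\sum_i\|(U_{a(\ell,i)})_z\|_\sigma.\tag{4}$$

Apply Proposition 4.2, with parameter $Bk$, to these tensors and to the families given by $z_w$ and $y_\ell=\bigotimes_i y_{w_{a(\ell,i)}}$. It yields a tensor $\hat T$ on $Z\otimes\hat Y$ and vectors $\hat y_w$.

*The new test.* Regard the elements of $Y'=Z\otimes\hat Y$ as matrices, and set

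$$T'=\tfrac12\big(\hat T+\operatorname{tr}(X_1X_2^TX_3X_4^T)\big),\qquad\Gamma'=B^{-1/2}(\gamma_1,\dots,\gamma_B),\qquad y'_w=z_w\otimes\hat y_w.$$

Properties 1 and 2 are immediate.

Suppose that $X$ is a unit vector with $T'(X)=1-o(1)$. The fourth powers of its singular values then sum to $1-o(1)$, so $X$ is within $o(1)$ of a unit vector $z\otimes y$. It follows that $\hat T_z(y)=1-o(1)$. Let $\pi$ be given by Proposition 4.2(c).

Fix $\tau>0$, and let $E=\{a:\|(U_a)_z\|_\sigma<1-\tau\}$. The exceptional leaves for $E$ have density at most $B^{-\eta}$. So their $\pi$-measure is at most

$$\frac{\mathrm{KL}(\pi)+\log2}{\eta\log B}=o(1).$$

By (4), every other leaf has $u_\ell\ge\tau|E|/B-o(1)$. Since $\mathbb E_\pi u_\ell=o(1)$, we get $|E|=o(B)$. This holds for every $\tau$, so (3) gives

$$\operatorname{dist}(\Gamma'(z\otimes y),\mathcal C_{Bk})^2=\frac1B\sum_a\operatorname{dist}(\gamma_a(z),\mathcal C_k)^2=o(1).$$

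This proves property 3.

*Size.* We have $\log\dim Y'=O\big(\rho^b(B\log B+D\log\dim Y)\big)$ and $\rho^b=O(B^{(1+\eta)\log_4\rho})$. After $J$ steps, with $k=B^J$,

$$\log\dim Y\le k^{1/J+(1+\eta)\log_4\rho+o(1)}.$$

As $\eta\to0$ and $J\to\infty$, the exponent tends to $\log_4\sqrt3=\log3/\log16$. Every step is an explicit computation of size polynomial in $\exp(k^\beta)$. ∎

## 6. Satisfiability with simulable marginals

The nuclear norm requires us to write down a moment tensor of solutions without knowing a solution. The next lemma, an instance of the method of [12], makes this possible.

We start from Dinur's theorem [8], combined with the bounded-occurrence reduction of [16]. In polynomial time, a 3CNF formula with $m$ clauses can be transformed into one with $m\operatorname{polylog}m$ clauses in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.

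**Lemma 6.1.** *From a 3CNF formula with $m$ clauses one can construct, in polynomial time, a constraint system with the following properties. It has $M=m\operatorname{polylog}m$ variables, called records, which range over sets of bounded size and are divided into three classes. Each constraint involves two records, and each record lies in $O(1)$ constraints. For each pair of classes there is a polynomial-time sampler of values for their records, and:*

(a) *the sampled values always satisfy all constraints within those two classes;*

(b) *if the formula is satisfiable, the three samplers give the marginals of a single distribution on satisfying assignments;*

(c) *if it is unsatisfiable, every assignment violates $\Omega(M)$ constraints.*

*Proof.* Apply Dinur's theorem. Represent true and false by $1,-1\in\mathbb F_3$. Give each clause, with literals $l_1,l_2,l_3$, a new variable $t$. For values in $\{\pm1\}$, the clause is true exactly when some $t=\pm1$ makes both $l_1+l_2+t$ and $l_3-t-1$ nonzero. Include also each variable as a form by itself. We obtain affine forms $F$ over $\mathbb F_3$, each in at most three variables. Either some point $\xi$ makes all of them nonzero, or a constant fraction vanish at every point.

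We describe an honest computation by three parties, one for each class. Split $\xi=\xi^1+\xi^2+\xi^3$ uniformly at random. For each form $F$, independently, proceed as follows.

* Party $i$ applies the linear part of $F$ to $\xi^i$ and obtains $d_0^i$. Party 1 adds the constant term. Thus $\sum_i d^i_0=F(\xi)$.
* Signs $e_1,e_2,e_3$ are chosen uniformly subject to $e_1e_2e_3=F(\xi)$.
* In round $j=1,2,3$, party $j$ chooses uniform $r_{ji}\in\mathbb F_3$ for $i\ne j$, and the shares become
$$d_j^i=e_jd_{j-1}^i+r_{ji}\quad(i\ne j),\qquad d_j^j=e_jd_{j-1}^j-\sum_{i\neq j}r_{ji}.$$

Each round multiplies the sum of the shares by $e_j$, so the final sum is $F(\xi)^2=1$.

Class $i$ has a record for each coordinate of $\xi^i$ and a record for each $F$. The record for $F$ contains copies of the relevant coordinates of $\xi^i$, the values $d^i_0,\dots,d^i_3$, the sign $e_i$, the masks $r_{ii'}$, and a claimed triple of final shares. The triple must have sum $1$ and $i$th entry $d_3^i$.

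Equations internal to a record are built into its range. The constraints are the remaining round equations, the equality of copies, and the equality of the claimed triples. If all constraints for $F$ hold, then $e_1e_2e_3F(\xi^1+\xi^2+\xi^3)=1$. This proves (c).

To sample two classes, choose their shares of $\xi$, their signs and their masks uniformly. Follow the rules in their own two rounds. In the third party's round, replace their two shares by fresh uniform values. Complete the final triple so that its sum is $1$. This proves (a). It also gives the honest marginal, because any two shares of $\xi$ and any two signs are uniform, and the third party's masks are uniform and hidden. This proves (b). ∎

## 7. Hardness of the spectral and nuclear norms

**Theorem 7.1.** *For every $\beta>\log3/\log16$ there are $\varepsilon>0$ and a randomized algorithm with the following properties. Given a 3CNF formula with $m$ clauses, where $m$ is large, it runs in time $\exp(O(m^\beta))$. It outputs rational symmetric 4-tensors $A$ and $X$ of dimension $n\le\exp(m^\beta)$. With probability $1-o(1)$, for both $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$:*

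* *if the formula is satisfiable, then $\|A\|_{\sigma,\mathbb F}\ge1-o(1)$ and $\|X\|_{*,\mathbb F}\le1+o(1)$;*
* *if it is unsatisfiable, then $\|A\|_{\sigma,\mathbb F}\le1-\varepsilon$ and $\|X\|_{*,\mathbb F}\ge1+\varepsilon$.*

*Proof.* Apply Lemma 6.1. Encode each record by indicator bits $\chi_s$, one for each possible value. Pad each class with zeros to $k=B^J=\Theta(M)$ bits. Take a cube test of length $k$ from Theorem 5.2, with an exponent slightly below $\beta$. We identify a bit string $\chi$ with the point $(2\chi-\mathbf 1)/\sqrt k$ of $\mathcal C_k$.

*The quartic form.* Put

$$q=\frac1k\Big[\sum_{\text{records}}\Big(\sum_s\chi_s-1\Big)^2+\sum_{\text{constraints}}\ \sum_{\text{violating pairs }(s,s')}\chi_s\chi_{s'}\Big].$$

This vanishes on encodings of satisfying assignments. In the unsatisfiable case it is at least a constant $c_0>0$ on all bit strings, since a malformed record affects only $O(1)$ constraints.

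Let $x=(x_1,x_2,x_3)\in Y^3$. In $q$, replace bit $s$ of class $i$ by $\frac12(\|x_i\|^2+\sqrt k\,\Gamma(x_i)_s)$. Replace the constant $1$ in each record of class $i$ by $\|x_i\|^2$. This gives a quartic form $Q(x)$.

Because the system has bounded degree, $Q$ is a quadratic form of bounded operator norm in the vectors $\Gamma(x_i)$ and the scalars $\|x_i\|^2$. It equals $q/9$ when $\|x_i\|^2=1/3$ and $3\Gamma(x_i)\in\mathcal C_k$ for all $i$. Also put

$$H(x)=\sum_i\big(\|x_i\|^4-T(x_i)\big)+\sum_{i<j}\big(\|x_i\|^2-\|x_j\|^2\big)^2.$$

On the unit sphere, $H\ge-o(1)$, and $H$ and $Q$ are bounded.

By property 3 of the test, there is a constant $h_0>0$ such that, in the unsatisfiable case, $H(x)\le h_0$ implies $Q(x)\ge c_0/10$ for unit $x$. Choose a constant $\kappa>0$ with $\kappa|Q|\le h_0/2$ on the sphere, and put $G=H+\kappa Q$. In the unsatisfiable case, $G\ge c$ on the real unit sphere, for a constant $c>0$. Let $A$ be the symmetric tensor with

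$$A(x)=(x^Tx)^2-\kappa'G(x),$$

where $\kappa'>0$ is a small constant.

*The spectral norm.* A satisfying assignment with encodings $w^1,w^2,w^3$ gives $x=(y_{w^1},y_{w^2},y_{w^3})/\sqrt3$, for which $A(x)=1-o(1)$.

Suppose the formula is unsatisfiable, and let $x$ be a complex unit vector. After multiplying by a phase, $x=u+iv$ with $u\perp v$ real and $s=\|v\|\le\|u\|$. Then $x^Tx=1-2s^2$ and $\|x-u/\|u\|\|\le2s$. By Banach's theorem, the polarization of $G$ has bounded real spectral norm, and hence bounded complex spectral norm. So $G$ is Lipschitz on the complex unit ball. For a constant $C$ and small $\kappa'$,

$$|A(x)|\le\max\big(1-2s^2-\kappa'c,\ \tfrac12\big)+C\kappa's\le1-\kappa'c/2.$$

Banach's theorem now gives $\|A\|_{\sigma,\mathbb R}\le\|A\|_{\sigma,\mathbb C}\le1-\kappa'c/2$.

*The nuclear norm.* For an encoding $w^i$ of class $i$, let $y_i$ be the vector $y_{w^i}$ placed in the $i$th summand of $Y^3$. Define

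$$X=\frac19\Big[\sum_{i<j}\mathbb E\,(y_i\pm y_j)^{\otimes4}-\sum_i\mathbb E\,y_i^{\otimes4}\Big].$$

The sign is uniform. The term for $i,j$ uses the sampler for those two classes, and the term for $i$ uses either sampler that contains class $i$.

In the satisfiable case, Lemma 6.1(b) shows that

$$X=\mathbb E\Big(\frac{\pm y_1\pm y_2\pm y_3}{\sqrt3}\Big)^{\otimes4},$$

with independent signs. This is an average of fourth powers of real unit vectors, so $\|X\|_{*,\mathbb F}\le1$.

In both cases we can evaluate $\langle A,X\rangle$ term by term.

* The form $(x^Tx)^2$ contributes $(3\cdot4-3)/9=1$.
* The first sum in $H$ contributes $o(1)$, by property 2 of the test.
* The second sum in $H$ contributes $(3\cdot2-3\cdot2)/9=0$.
* The form $Q$ vanishes at every $y_i\pm y_j$ and every $y_i$, by Lemma 6.1(a).

Thus $\langle A,X\rangle=1-o(1)$. In the unsatisfiable case, duality gives

$$\|X\|_{*,\mathbb F}\ge\frac{1-o(1)}{1-\kappa'c/2}.$$

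We may therefore take $\varepsilon=\kappa'c/4$.

*Computation.* Replace each expectation in $X$ by the mean of $n^6$ samples. The Hilbert–Schmidt error is $O(n^{-3})$ in mean square, and $\|\cdot\|_{*,\mathbb F}\le n^2\|\cdot\|$. So the nuclear norm changes by $o(1)$ with probability $1-o(1)$.

Finally, the construction has $O(\log k)$ layers. Each layer consists of polynomial maps of bounded or polylogarithmic degree, together with normalizations by numbers close to one. Carrying polynomially many bits in $n$, including in the Gaussian samples, gives rational symmetric tensors whose norms differ from the ideal ones by $o(1)$. ∎

## 8. Approximability

**Corollary 8.1.** *Assume* (H), *and let $\alpha<\log16/\log3$. There is $\varepsilon>0$ such that no bounded-error randomized algorithm approximates $\|\cdot\|_{\sigma,\mathbb F}$ or $\|\cdot\|_{*,\mathbb F}$ on rational symmetric 4-tensors of dimension $n$ within a factor $1+\varepsilon$ in time $\exp(O((\log n)^\alpha))$. This holds for $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$, and for inputs whose bit length is polynomial in $n$.*

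*Proof.* We may assume $\alpha\ge1$. Choose $\beta>\log3/\log16$ with $\alpha\beta<1$. Take $\varepsilon$ to be a third of the constant in Theorem 7.1. Such an algorithm would then decide 3SAT in time $\exp(O(m^{\alpha\beta}))$. ∎

In particular, for a sufficiently small constant error, an $n^{O(\log n)}$ algorithm for either norm would decide 3SAT in randomized time $\exp(O(m^{0.793}))$. A polynomial-time algorithm would decide it in time $\exp(O(m^{0.397}))$.

**Corollary 8.2.** *Assume* (H), *and let $\alpha<\log16/\log3$. For tensors that need not be symmetric, Corollary 8.1 holds at every fixed order $d\ge4$. Moreover, for every $C>1$ it holds with factor $C$ at some fixed order $d=d(\alpha,C)$.*

*Proof.* Taking the outer product with a unit vector changes neither norm, which proves the first statement.

For the second, use the outer powers $A^{\otimes t}$ and $X^{\otimes t}$, of order $4t$. We have $\|A^{\otimes t}\|_\sigma=\|A\|_\sigma^t$. We also have $\|X^{\otimes t}\|_*=\|X\|_*^t$: one inequality follows by multiplying decompositions, and the other by duality. A large constant $t$ makes the gap exceed $C^2$. ∎
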